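# Multi-Scale Acquisition Tracking: Bayesian Optimization in Polylogarithmic Time per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Every iteration of Bayesian optimization maximizes a non-convex acquisition function, usually from scratch. We show that whether these restarts are necessary depends on the accuracy required. Suppose that the posterior mean and standard deviation at each point may be misjudged by a small fraction of that standard deviation. Then, in any fixed dimension, a global maximizer can be maintained in amortized polylogarithmic time per observation, including all Gaussian process computations. This holds for arbitrary evaluation points, for Matérn kernels of every smoothness, and for upper confidence bounds and expected improvement simultaneously. If instead the maximizer is required to inverse-polynomial accuracy, we give an algorithm that restarts at each of the $T$ iterations and takes nearly quadratic total time. Under the strong exponential time hypothesis this cannot be improved, even for noise-free data in dimension $2^{O(\log^*T)}$.

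## 1 Introduction

Suppose that an unknown function $f$ on a box $\mathcal X\subset\mathbb R^D$ is to be maximized with $T$ evaluations. After $t$ of them, *Bayesian optimization* (BO) forms a Gaussian process (GP) posterior with mean $\mu_t$ and standard deviation $\sigma_t$, and chooses
$$x_{t+1}\in\arg\max_{x\in\mathcal X}\mathcal A_t(\mu_t(x),\sigma_t(x))$$
for an *acquisition function* $\mathcal A_t$. With standard linear algebra, one evaluation of this objective costs order $t^2$. The objective can also have order $t$ local maxima, and a new observation can move all of them.

Wang, Shakibi, Jin and de Freitas (2014) raised two objections to this auxiliary problem. Regret analyses assume that it is solved globally, which practical solvers do not guarantee. Moreover, successive acquisition functions look alike, so solving each one afresh seems wasteful. Their algorithm BaMSOO avoids the auxiliary problem by growing a single optimistic search tree and using the GP to reject its proposals.

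Later work has mostly changed the selection rule or the model. Tree-based rules were developed by Kawaguchi et al. (2015), Shekhar and Javidi (2018) and Tran-The et al. (2021). The domain-shrinking method of Salgia et al. (2021) takes time $O(T^4)$. Calandriello et al. (2020) obtain a running time nearly linear in $T$, multiplied by the number of candidate points and a power of the effective dimension. Rando et al. (2022) treat continuous domains in time $T^2$ times such a power. For Matérn kernels, the effective dimension can be polynomial in $T$. Faster methods fit separate models on the cells of a partition (Janz et al., 2020) or discard the posterior (Grosse et al., 2022). Global optimization of the acquisition function itself has been approached through mixed-integer programming (Xie et al., 2024).

This paper keeps both the posterior and the acquisition function, and asks how much work can be shared between iterations. We introduce *Multi-Scale Acquisition Tracking* (MuSAT). It maintains a short list of points that dominates the whole domain in mean and standard deviation, up to an error $\theta\sigma_t(x)+\varepsilon$ at each $x$. For a fixed kernel, dimension and $\theta$, its total time is $T\operatorname{polylog}(T/\varepsilon)$. The guarantee holds with high probability for samples from the prior, and always for noise-free functions of bounded norm in the reproducing kernel Hilbert space (RKHS). To our knowledge, no earlier method gives such a guarantee for Matérn kernels in $D\ge2$ in time $t^{o(1)}$ per iteration.

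We also prove that the relative error cannot be removed. Without it, a restart can be carried out in time nearly linear in $t$, and under a standard complexity hypothesis no algorithm does essentially better than restarting.

## 2 BO with GP posteriors

Let $\kappa$ be a kernel with $\kappa(x,x)=1$, and let $\lambda\ge0$ be the noise variance. Given observations $(x_i,y_i)_{i\le t}$, put $K_t=(\kappa(x_i,x_j))_{i,j\le t}$ and $k_t(x)=(\kappa(x,x_i))_{i\le t}$. Then
$$\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad \sigma_t^2(x)=1-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x).$$
We take $\mathcal X=\prod_i[0,l_i]$ with $l_i\le1$. Rescaling the axes then covers kernels with one length-scale per coordinate.

GP-UCB (Srinivas et al., 2010) uses $\mathcal A_t(\mu,\sigma)=\mu+\beta_t\sigma$. Expected improvement (EI) uses $\mathbb E(\mu+\sigma Z-f_t^+)_+$, where $Z$ is standard normal and $f^+_t$ is the incumbent value. Both select points on the Pareto front of $(\mu_t,\sigma_t)$ (De Ath et al., 2021). We track this front, so changes in $\beta_t$ or $f_t^+$ require no recomputation.

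### 2.1 Reusing old posteriors

For $s\le t$, define
$$\rho_{s,t}(x)=\sqrt{\sigma_s^2(x)-\sigma_t^2(x)}.$$
If $\rho_{s,t}(x)$ is small compared with $\sigma_t(x)$, little has been learned about $f(x)$ since time $s$, and the old posterior is still useful at $x$.

Two earlier ideas exploit this. Desautels et al. (2014) use old variances as upper bounds. Abbasi-Yadkori et al. (2011) recompute their action only when the determinant of the design matrix has grown by a constant factor. For a Matérn kernel, that rule can trigger polynomially many global recomputations. We attach a separate determinant to every cell of a tree. Each one triggers only polylogarithmically often, and each certifies that nothing significant has changed in the subtree below it.

## 3 A multi-scale representation of the posterior

We consider mixtures of squared exponential kernels,
$$\kappa(x,x')=\int_0^\infty e^{-|x-x'|^2/(2\ell^2)}\,\Pi(d\ell),\tag{1}$$
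where $\Pi$ is a probability measure. The Matérn kernel of smoothness $\nu$ arises when $\ell^2$ has a Gamma distribution with shape $\nu$. Let $\kappa_0$ be the part of (1) with $\ell>1$. For $h\ge1$, let $\kappa_h$ be the part with $2^{-h}<\ell\le2^{1-h}$. Write $\Pi_h=\kappa_h(x,x)$.

The *cells* of level $h$ are the dyadic cubes of side $2^{-h}$ that partition $[0,1]^D$. The *window* $Q[r]$ is the union of the cells at the level of $Q$ whose integer indices differ from those of $Q$ by at most $r$ in each coordinate.

Each cell carries a tensor grid of $p^D$ Chebyshev nodes of the first kind. Let $\mathbf p_h(x)$ be the vector of Lagrange interpolation weights at $x$. It is indexed by all nodes of level $h$ and vanishes outside the cell containing $x$. Let $C_h$ be the Gram matrix of $\kappa_h$ on these nodes. We compute with the finite model
$$\tilde f(x)=\sum_{h=0}^H\mathbf p_h(x)^\top\xi_h,\qquad \xi_h\sim\mathcal N(0,C_h)\text{ independent},\tag{2}$$
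observed with a noise variance $\tilde\lambda$ slightly larger than $\lambda$. All final guarantees refer to the original posterior.

Let $g_h$ be the vector of values, at the nodes of level $h$, of the sum of levels $0,\dots,h$ in (2). Let $m_h$ and $\Sigma_h$ be its posterior mean and covariance at the current time $t$. For a cell $Q$ of level $h$, let $S$ be the set of nodes in $Q[R]$, and define the *local entropy*
$$\varphi_t(Q)=\log\det\big(I+\chi^{-1}\Sigma_h[S,S]\big).\tag{3}$$
The parameters $H$, $p$, $R$ and $\log(1/\chi)$ are polylogarithmic and are fixed in the Appendix.

A recursion over the levels, which we call the *filter*, gives access to $m_h$ and $\Sigma_h$ on any window in polylogarithmic time. It combines multilevel kernel splitting (Jiang and Greengard, 2025), Chebyshev interpolation (Fong and Darve, 2009), two-sweep estimation in scale (Chou et al., 1994) and local updating (Minden et al., 2016). Its accuracy rests on a screening estimate. Related estimates are known for homogeneous designs (Schäfer et al., 2021), and hierarchical approximability of inverses is known for non-uniform ones (Angleitner et al., 2021). We need a version for arbitrary designs and prove it by the conjugation method of Combes and Thomas (1973).

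## 4 MuSAT

Fast evaluation of the posterior still leaves at least order $t$ regions to search at every iteration. MuSAT avoids this search by caching the best candidates of each region and detecting which caches have become unreliable.

It maintains a tree in which a cell $Q$ of level less than $H$ is split when $Q[R]$ first contains a data point. On a leaf $Q$, the posterior mean and variance are close to polynomials $u_Q$ and $w_Q$ of polylogarithmic degree.

Given tolerances $0<\varepsilon\le\theta\le1$, fix thresholds $0=\tau_0<\tau_1<\cdots$. We require $\tau_1\in[\varepsilon/8,\varepsilon/4]$ and $\tau_{k+1}/\tau_k\in[1+\theta/2,1+\theta]$ for $k\ge1$, and stop at the first threshold above $2$. The $k$th *slice* of a leaf is
$$\{x\in\overline Q\cap\mathcal X:\ \tau_k^2\le w_Q(x)\le\tau_{k+1}^2\},$$
with the lower constraint omitted for $k=0$.

For each nonempty slice, the leaf stores a triple $(x',m',d_k)$. Here $x'$ approximately maximizes $u_Q$ on the slice, $m'$ approximates the maximum, and $d_k=\tau_{k+1}+\varepsilon/4$. The point $x'$ lies on a fine grid $\mathcal X_\delta=\mathcal X\cap\delta\mathbb Z^D$, which is never enumerated. Heap $k$ holds the $k$th triples of all leaves, ordered by $m'$.

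**Algorithm 1: MuSAT$(\theta,\varepsilon)$**

1. Set $\Delta=\theta^2/(8(H+1))$. Create the root and visit it, with no new data point.
2. For $t=1,2,\dots$: receive $(x_t,y_t)$, update the filter, visit the root, and output the top triple of every nonempty heap.

**Visiting a cell $Q$ at time $t$**

1. Compute $\varphi_t(Q)$.
2. If $Q$ is not new, $x_t\notin Q[R]$, and $\varphi^{\rm old}(Q)-\varphi_t(Q)\le\Delta$, return.
3. Otherwise *refresh* $Q$:
   - Set $\varphi^{\rm old}(Q)=\varphi_t(Q)$ and remove any triples of $Q$ from the heaps.
   - If $Q$ is a leaf of level less than $H$ and $x_t\in Q[R]$, create its children.
   - If $Q$ has children, visit each of them. If it has none, recompute $u_Q,w_Q$ and insert its triples into the heaps.

The algorithm is deterministic. The points $x_t$ need not come from its own output.

## 5 Analysis

We state the assumptions and results here and outline the arguments. Complete proofs are in the Appendix. Time is measured in bit operations.

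**Assumption 1 (Kernel).** The kernel has the form (1), with $\Pi((0,\ell])\le A\ell^a$ for all $\ell>0$ and some $A\ge1$, $a\in(0,1]$. Each $\kappa_h$ can be evaluated to $j$ bits in time polynomial in $j$, $h$ and the parameter $\Lambda$ below.

This covers Matérn kernels of every smoothness, squared exponential kernels and rational quadratic kernels.

**Assumption 2 (Size of the data).** There are known $\omega\le1\le Y$ such that, for all $t\le T$,
$$K_t+\lambda I\succeq\omega I\succ0,\qquad y_{1:t}^\top(K_t+\lambda I)^{-1}y_{1:t}\le Y^2.$$

These quantities enter the running time through
$$\Lambda=D+\frac1a+\log\frac{TAY(1+\lambda)}{\omega\varepsilon}.$$
Inputs are read to $\Lambda^{O(1)}$ bits. If $\lambda>0$, we may take $\omega=\min(1,\lambda)$. For noise-free Matérn models, $\omega$ is inverse-polynomial whenever the points are distinct elements of $\mathcal X_\delta$ (Lemma 1). A repeated noise-free evaluation is simply skipped.

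**Assumption 3 (Stability of the mean).** For a known $b\ge1$, all $s\le t\le T$ and all $x\in\mathcal X$,
$$|\mu_t(x)-\mu_s(x)|\le b\,\rho_{s,t}(x)+\varepsilon/4.$$

Lemma 1 verifies this in two standard settings, with arbitrary adaptive evaluation points.

- For noise-free values of an RKHS function, we may take $b=Y=\max(1,\|f\|_{\mathcal H})$.
- For a sample from the prior, with Gaussian noise of variance $\lambda\ge0$, we may take $Y^2=2T/\eta$ and $b=O(\sqrt{\log(T/(\eta\varepsilon))})$ with probability at least $1-\eta$. Here the kernel and $D$ are fixed.

**Theorem 1 (Tracking).** *Let $0<\varepsilon\le\theta\le1$. Under Assumptions 1–3, MuSAT with rescaled tolerances outputs after each observation a list $L_t\subset\mathcal X$ of $O(b\Lambda/\theta)$ points, together with their posterior means and standard deviations to accuracy $\varepsilon$. For every $x\in\mathcal X$ there is an $x'\in L_t$ with*
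$$\mu_t(x')\ge\mu_t(x)-\theta\sigma_t(x)-\varepsilon,\qquad|\sigma_t(x')-\sigma_t(x)|\le\theta\sigma_t(x)+\varepsilon.$$
*For every $t\ge1$, the total time spent on the first $t$ observations is*
$$t\,(b/\theta)^3\,\Lambda^{O(D)}.$$

The constant in the exponent is absolute. In both settings above, with a fixed kernel, dimension and norm bound, the amortized time is polylogarithmic even for $\varepsilon=T^{-100}$ and $\theta=(\log T)^{-100}$.

**Theorem 2 (High-accuracy maximization).**

*(a) Under Assumptions 1 and 2, for $\beta\ge0$, a point maximizing $\mu_t+\beta\sigma_t$ to within $(1+\beta)\varepsilon$ can be found from scratch in time $t\Lambda^{O(D)}$.*

*(b) Assume the strong exponential time hypothesis (SETH). For no constant $c>0$ does an algorithm output an $\varepsilon$-maximizer of $\mu_t+\sigma_t$ after each of $T$ observations in total time $T^{2-c}\Lambda^{O(D)}$. This holds even for the kernel $e^{-|x-x'|}$, noise-free values of a function of RKHS norm at most one, $\varepsilon,\omega\ge T^{-O(1)}$, and $D=2^{O(\log^*T)}$.*

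The instances in (b) satisfy Assumption 3 with $b=1$, and have $\Lambda^{O(D)}=T^{o(1)}$. On the same instances, therefore, any constant relative tolerance costs $T^{1+o(1)}$, while high accuracy costs $T^{2\pm o(1)}$ under SETH. Taking $\theta=\varepsilon$ also shows that the factor $\theta^{-3}$ in Theorem 1 cannot be replaced by $\theta^{-o(1)}$.

The main difficulty in Theorem 1 is that an observation can affect distant regions, which may contain many small leaves with very different variances. Lemma 6 shows that observations outside $Q[R]$ act on $Q$ only through the coarse vector $g_h$ on that window. Consequently, the drop in the single number $\varphi_t(Q)$ bounds the *relative* drop in variance at every point of $Q$, however many data points $Q$ contains. This number is monotone and has polylogarithmic range, which bounds the number of refreshes.

For Theorem 2(b), we build $n$ peaks of nearly equal height, each storing a vector. Six further observations raise each peak in proportion to the inner product of its vector with a query vector. The highest peak then answers a maximum inner product query. Backurs et al. (2017) proved SETH-hardness of kernel regression itself in high dimension. In our instances regression is cheap, and the hardness comes entirely from the maximization.

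## 6 Application to GP-UCB and expected improvement

Suppose that $\mathcal A_t$ is nondecreasing in $\mu$ and $L$-Lipschitz in each argument. Choose the best point $\hat x$ of $L_t$ according to the reported values. Theorem 1 gives, for every $x\in\mathcal X$,
$$\mathcal A_t(\mu_t(\hat x),\sigma_t(\hat x))\ge\mathcal A_t(\mu_t(x),\sigma_t(x))-2L\theta\sigma_t(x)-6L\varepsilon.$$
We can take $L=1$ for EI and $L=\max(1,\beta_t)$ for GP-UCB.

For regret bounds, Assumption 3 is unnecessary.

**Corollary 1.** *Under Assumptions 1 and 2, run MuSAT$(\theta,\varepsilon)$ and let $x_{t+1}$ be the point of the output triple $(x',m',d)$ that maximizes $m'+\beta_td$. Suppose that $\beta_t\ge0$ is nondecreasing and that $|f-\mu_s|\le\beta_s\sigma_s$ on $\mathcal X_\delta$ for all $s<T$. Then*
$$\max_{\mathcal X_\delta}f-f(x_{t+1})\le2(1+\theta)^2\beta_t\sigma_t(x_{t+1})+(6\beta_t+2)\varepsilon$$
*for all $t<T$, and the total time is $T\theta^{-3}\Lambda^{O(D)}$.*

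Exact GP-UCB satisfies this inequality with $\theta=\varepsilon=0$. Regret bounds obtained by summing it, such as those of Srinivas et al. (2010), therefore carry over with the factor $(1+\theta)^2$. The mesh $\delta$ can be made any sufficiently small inverse polynomial at polylogarithmic cost.

## 7 Discussion

Wang et al. (2014) suggested that acquisition functions change too little between iterations to justify restarts. Theorem 1 confirms this when change is measured in posterior standard deviations: on average, an observation invalidates only polylogarithmically many pieces of the posterior. Theorem 2 shows that the suggestion fails at high absolute accuracy.

The results have limits. The powers of $\Lambda$ are large, we report no experiments, and we do not claim that MuSAT is practical with the parameters used in the proof. Changing the hyper-parameters requires rebuilding the structure. The lower bound uses prescribed observations and a slowly growing dimension. It leaves open the cost of high-accuracy maximization in a particular dimension such as $D=2$, and along the trajectory of GP-UCB itself.

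## A Proofs

Choose large absolute constants $c_0,c_1,c_2$, in that order, and set
$$\zeta=e^{-c_0\Lambda},\qquad H=\lceil a^{-1}\log_2(A/\zeta)\rceil,\qquad\tilde\lambda=\lambda+3T\zeta,$$
$$\gamma=\frac1{2\sqrt{\log(4/\zeta)}},\qquad\chi=e^{-\Lambda^{c_1}},\qquad R=\lceil\Lambda^{c_2}\rceil.$$
Put $\varepsilon_1=(\varepsilon/32)^2$. Let $\delta$ be the largest power of two with $3A(\sqrt D\delta)^{a/2}\le(\varepsilon/(16Y))^2$. It does not depend on $\omega$. Any smaller power of two with $\log(1/\delta)=\Lambda^{O(1)}$ works equally well.

A quantity is *moderate* if its size is at most $\exp(\Lambda^{O(1)})$, uniformly in the data and level and independently of $c_2$. It is *negligible* if its size is at most a moderate quantity times $e^{-\gamma R}$. Since $c_2$ is chosen last, each negligible quantity below is smaller than the reciprocal of each moderate one. All matrix dimensions are moderate, so it does not matter whether these terms refer to entries or to norms.

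A matrix indexed by points is *$h$-local* if its $(z,z')$ entry is bounded by a moderate quantity times $e^{-\gamma2^h|z-z'|}$. An $(h+1)$-local matrix is $h$-local. By the triangle inequality, so is a product of boundedly many $h$-local matrices.

Except in Lemma 1(c), the design is treated as fixed. Probabilistic language then expresses identities between matrices, which hold however the points were chosen.

### A.1 Technical Lemmas

**Lemma 1.**

*(a) Under Assumption 2, each of $\mu_t$, $\mu_t-\mu_s$, $Y\sigma_t$ and $Y\rho_{s,t}$ varies by at most $\varepsilon/16$ on a cube of side $\delta$.*

*(b) Assumption 2 implies Assumption 3 with $b=Y$.*

*(c) Suppose that the data come from the GP model, with adaptively chosen points and invertible $K_t+\lambda I$. Put $Y^2=2T/\eta$ and $\eta'=\eta(\delta/2)^D/(2T)$. With probability at least $1-\eta$, the bound involving $Y$ in Assumption 2 holds, and Assumption 3 holds with $b=2\sqrt{\log(2/\eta')}$.*

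*(d) For distinct points of $\mathcal X_\delta$, we have $K_t\succeq\frac12\Pi((0,\ell_0])I$, where $\ell_0=\delta/\sqrt{2\log(2T)}$. For a fixed Matérn kernel, $\Pi((0,\ell_0])$ is of order $\ell_0^{2\nu}$.*

*Proof.* Let $z_i=(y_i-\mu_{i-1}(x_i))/\sqrt{\sigma_{i-1}^2(x_i)+\lambda}$ be the standardized innovations. Let $c_i(x)$ be the covariance of $f(x)$ with $z_i$ in the model with fixed design. Sequential conditioning gives
$$\mu_t-\mu_s=\sum_{s<i\le t}c_iz_i,\qquad\rho_{s,t}^2=\sum_{s<i\le t}c_i^2,\qquad\sum_{i\le t}z_i^2=y_{1:t}^\top(K_t+\lambda I)^{-1}y_{1:t}.$$
Cauchy–Schwarz proves (b). For noise-free RKHS data, the last expression is the squared norm of the minimum-norm interpolant, so it is at most $\|f\|_{\mathcal H}^2$.

For (a), let $d(x,x')^2=2-2\kappa(x,x')$ and $r=|x-x'|\le1$. Splitting (1) at $\ell=\sqrt r$ gives $d^2\le2Ar^{a/2}+r\le3Ar^{a/2}$. Both $\sigma_t(x)$ and $\rho_{s,t}(x)$ are $L^2$ norms of orthogonal projections of $f(x)$, so they are $1$-Lipschitz for $d$. By Bessel's inequality, $\mu_t-\mu_s$ is $Y$-Lipschitz for $d$. The case $s=0$ covers $\mu_t$. Now use the definition of $\delta$.

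For (c), each $z_i$ is standard normal given the past and $x_i$, and these determine $c_i(x)$. Markov's inequality gives $\sum z_i^2\le Y^2$ with probability at least $1-\eta/2$. Fix $s$ and a grid point $x$. The scalar self-normalized martingale inequality (Abbasi-Yadkori et al., 2011, Theorem 1) states that, for any $v>0$, with probability at least $1-\eta'$,
$$(\mu_t(x)-\mu_s(x))^2\le(v+\rho_{s,t}^2(x))\log\frac{1+\rho_{s,t}^2(x)/v}{\eta'^2}\qquad\text{for all }t\ge s.$$
With $v=\eta'^2$ this gives $|\mu_t-\mu_s|\le b\rho_{s,t}+b\eta'$, and $b\eta'\le\sqrt{8\eta'}\le\varepsilon/8$. Take a union bound over $s<T$ and at most $(2/\delta)^D$ grid points. If $b\le Y$, part (a) extends the bound to $\mathcal X$ at an additional cost of $\varepsilon/8$. If $b>Y$, use (b).

For (d), a Gaussian Gram matrix with $\ell\le\ell_0$ has off-diagonal entries at most $1/(2T)$, so it dominates $I/2$. The other components of (1) are positive semidefinite. ∎

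Write $\tilde\kappa_h(x,x')=\mathbf p_h(x)^\top C_h\mathbf p_h(x')$.

**Lemma 2.** *For some $p=\Lambda^{O(1)}$, all $h$ and all $x,x'\in[0,1]^D$,*
$$|\tilde\kappa_h(x,x')-\kappa_h(x,x')|\le\zeta\,\Pi_h\,e^{-2^h|x-x'|}.$$
*Both kernels are $h$-local. The posterior mean and variance of model (2) satisfy*
$$|\tilde\mu_t-\mu_t|+|\tilde\sigma_t^2-\sigma_t^2|=O(\zeta e^{2\Lambda}).\tag{4}$$

*Proof.* Cauchy's estimate on a unit circle bounds the $p$th derivative of $e^{-u^2/2}$ by $p!\,e^{1-u^2/4}$. Fix $\ell$ in band $h$, so that $\ell>2^{-h}$, and let $r$ be the distance between the cells containing $x$ and $x'$. Chebyshev interpolation of $e^{-|x-x'|^2/(2\ell^2)}$ in one coordinate has error at most $2e\,4^{-p}e^{-r^2/(4\ell^2)}$. The Lebesgue constant is at most $p$. Telescoping over the $2D$ coordinates therefore bounds the full error by
$$4eD\,p^{2D}4^{-p}e^{-r^2/(4\ell^2)}.$$
For $h\ge1$,
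$$\frac{r^2}{4\ell^2}\ge\frac{(2^hr)^2}{16}\ge2^hr-4\ge2^h|x-x'|-2\sqrt D-4.$$
For $h=0$ the last expression is negative, so it is again a lower bound. Integrating over the band and choosing $p$ proves the first claim. The same inequality proves locality.

The omitted bands have mass at most $A2^{-aH}\le\zeta$. Thus the two prior kernels differ by at most $2\zeta$, and the covariance matrices of the observations differ in norm by at most $5T\zeta\le\omega/2$. Their inverses differ by at most $10T\zeta/\omega^2$. Together with $|k_t(x)|\le\sqrt T$ and $|y_{1:t}|\le Y\sqrt{T+\lambda}$, this gives (4). ∎

Let $P_h$ have rows $\mathbf p_h(x_i)^\top$. For $0\le h\le H+1$, put
$$G_h=\tilde\lambda I+\sum_{j=h}^HP_jC_jP_j^\top.$$

**Lemma 3 (Screening).** *For every design, $G_h^{-1}$ is $h$-local.*

*Proof.* For $h=0$, use $\|G_0^{-1}\|\le1/\zeta$ and the bounded diameter of the domain. Let $h\ge1$, and let $q$ be a vector of length $\gamma2^h$. For a standard normal vector $Z$,
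$$e^{-|u|^2/(2\ell^2)}\cosh(q\cdot u)=e^{\ell^2|q|^2/2}\,\mathbb E\big[\cos(Z\cdot u/\ell)\cos(\ell Z\cdot q)\big].\tag{5}$$
The matrix $(\cos(Z\cdot(x_i-x_j)/\ell))_{ij}$ is positive semidefinite with norm at most $T$.

In bands $j\ge h$ we have $\ell|q|\le2\gamma$. The factor $\cos(\ell Z\cdot q)$ is therefore negative with probability at most $2e^{-\pi^2/(32\gamma^2)}\le\zeta/2$, and $e^{\ell^2|q|^2/2}\le2$. Hence the matrix obtained from (5) with $u=x_i-x_j$ dominates $-T\zeta I$.

Let $V=\operatorname{diag}(e^{q\cdot x_i})$. The symmetric part of $VG_hV^{-1}$ has entries $(G_h)_{ij}\cosh(q\cdot(x_i-x_j))$. The exact kernels contribute at least $-T\zeta I$. By Lemma 2, the interpolation errors contribute a matrix of norm at most $T\zeta$. Since $\tilde\lambda\ge3T\zeta$, the symmetric part dominates $T\zeta I$.

It follows that $\|VG_h^{-1}V^{-1}\|\le1/\zeta$. Choosing $q$ in the direction of $x_i-x_j$ gives $|(G_h^{-1})_{ij}|\le\zeta^{-1}e^{-\gamma2^h|x_i-x_j|}$. ∎

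**Lemma 4 (The filter).** *There is a data structure with the following operations, each taking time $\Lambda^{O(D)}$: add an observation; and, for a cell $Q$ of any level $h$, compute $m_h$ and $\Sigma_h$ on the nodes of $Q[R]$ with negligible error.*

*Proof.* **Exact recursions.** Let $E_h$ have rows $\mathbf p_{h-1}(z)^\top$, where $z$ runs over the nodes of level $h$. Interpolation reproduces polynomials, so $P_{h-1}=P_hE_h$ and $g_h=E_hg_{h-1}+\xi_h$. Define
$$J_h=P_h^\top G_{h+1}^{-1}P_h,\qquad v_h=P_h^\top G_{h+1}^{-1}y,\qquad W_h=(I+J_hC_h)^{-1}.$$
From $G_h=G_{h+1}+P_hC_hP_h^\top$ we obtain $P_h^\top G_h^{-1}=W_hP_h^\top G_{h+1}^{-1}$. Therefore
$$J_{h-1}=E_h^\top W_hJ_hE_h,\qquad v_{h-1}=E_h^\top W_hv_h,\tag{6}$$
and $W_h=I-P_h^\top G_h^{-1}P_hC_h$. By Lemma 3, $J_h$ and $W_h$ are $h$-local.

Given $g_{h-1}$ and $y$, the vector $\xi_h$ has mean $C_hW_h(v_h-J_hE_hg_{h-1})$ and covariance $C_hW_h=W_h^\top C_h$. Also $I-C_hW_hJ_h=W_h^\top$. Thus
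$$m_h=W_h^\top(E_hm_{h-1}+C_hv_h),\qquad\Sigma_h=W_h^\top(E_h\Sigma_{h-1}E_h^\top W_h+C_h),\tag{7}$$
where the terms of level $-1$ are zero.

**Local approximation.** Start from $\hat J_H=P_H^\top P_H/\tilde\lambda$ and $\hat v_H=P_H^\top y/\tilde\lambda$. For a node $z$ in a cell $Q$, let $S$ be the nodes of $Q[R]$. Define column $z$ of $\hat W_h$ to be
$$(I+\hat J_h[S,S]\,C_h[S,S])^{-1}e_z,$$
extended by zero. Use (6) and (7) with these approximations. In (7), also drop the blocks of $C_h$ that join cells more than $R$ apart, which are negligible.

To bound the error, let $c=W_he_z$. Both $c$ and $C_hc$ are negligible outside $S$. Restricting $(I+J_hC_h)c=e_z$ to $S$ gives
$$(I+J_h[S,S]\,C_h[S,S])\,c_S=e_z+\text{negligible}.$$
For positive semidefinite $J$ and $C$, the identity
$$(I+JC)^{-1}=I-JC^{1/2}(I+C^{1/2}JC^{1/2})^{-1}C^{1/2}$$
bounds the norm of the inverse by $1+\|J\|\|C\|$, which is moderate here.

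Let $\mathrm{err}_h$ be the error in $(\hat J_h,\hat v_h)$. There is thus a moderate $M\ge2$ with the following property. If $\mathrm{err}_h\le1/M$, then the local inverses exist, and both $\|\hat W_h-W_h\|$ and $\mathrm{err}_{h-1}$ are at most $M(\mathrm{err}_h+e^{-\gamma R})$. Since $M^{H+2}$ is moderate, induction makes all these errors negligible. In the same way, each step of (7) multiplies the error by a moderate factor and adds a negligible term.

**Cost.** If two cells are at most $2r$ apart, their parents are at most $r$ apart. By induction, $\hat J_h$ only joins cells at most $R$ apart. We store the nonzero blocks of $\hat J_h$ and $\hat v_h$ in search trees, and compute columns of $\hat W_h$ on demand. One block of (6) then costs $\Lambda^{O(D)}$.

Let $Q_h$ be the cell of level $h$ containing a new point. We claim that $\hat J_h$ and $\hat v_h$ change only at indices in $Q_h[2R]$. This is clear for $h=H$. If it holds at level $h$, only columns of $\hat W_h$ in $Q_h[3R]$ change. The products in (6) then change only within $Q_h[4R]$, whose parent cells lie in $Q_{h-1}[2R]$. An update recomputes just these $\Lambda^{O(D)}$ blocks, from fine to coarse.

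For a query, (7) on $Q[R]$ uses the previous level only on $Q'[R]$, where $Q'$ is the parent of $Q$. So we evaluate (7) along the ancestors of $Q$.

Finally, read all matrix entries to accuracy $e^{-R}$, perform each local calculation in rational arithmetic, and round its result to the same accuracy. This takes $\Lambda^{O(D)}$ bit operations and adds only negligible terms to the error recursions. ∎

Taking $h=H$ and using (4), we can evaluate $\mu_t(x)$ and $\sigma_t^2(x)$ to accuracy $\varepsilon_1$ in time $\Lambda^{O(D)}$. We can also compute (3) with negligible error in this time.

Below, $\tilde f_{>h}$ denotes the sum of the levels $j>h$ in (2), and $\tilde\kappa_{>h}$ denotes its kernel. Thus $\tilde f(x)=\mathbf p_h(x)^\top g_h+\tilde f_{>h}(x)$.

**Lemma 5 (Polynomials on leaves).** *Suppose that $Q$ has level $H$, or that $Q[R]$ contains no data point. In time $\Lambda^{O(D)}$ we can compute polynomials $u_Q,w_Q$ of degree at most $2Dp$ such that $|u_Q-\mu_t|\le\varepsilon_1$ and $|w_Q-\sigma_t^2|\le\varepsilon_1$ on $\overline Q$.*

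*Proof.* Let $h$ be the level of $Q$ and let $x\in Q$. The variable $\tilde f_{>h}(x)$ is independent of $g_h$. It is either zero or has negligible covariance with every observation. Since $G_0^{-1}$ is moderate, conditioning changes its mean, its variance and its covariance with $g_h$ negligibly. By Lemma 2, its variance is within $\zeta$ of $\sum_{h<j\le H}\Pi_j$. By (4), we may therefore take
$$u_Q(x)=\mathbf p_h(x)^\top m_h,\qquad w_Q(x)=\mathbf p_h(x)^\top\Sigma_h\mathbf p_h(x)+\sum_{h<j\le H}\Pi_j,$$
computed by Lemma 4. The bounds extend to $\overline Q$ by continuity. ∎

**Lemma 6 (One number controls a whole cell).** *For every cell $Q$, the sequence $\varphi_t(Q)$ is nonincreasing and lies in $[0,\Lambda^{O(D)}]$. If none of $x_{s+1},\dots,x_t$ lies in $Q[R]$, then for all $x\in Q$,*
$$\tilde\sigma_s^2(x)-\tilde\sigma_t^2(x)\le\big(\varphi_s(Q)-\varphi_t(Q)\big)\,\tilde\sigma_s^2(x)+2\zeta.$$

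*Proof.* Posterior covariances decrease in the positive semidefinite order. The matrix in (3) has $\Lambda^{O(D)}$ eigenvalues, all moderate and at least one. This proves the first claim.

For the second, form $P_h$ and $G_{h+1}$ from the first $s$ points. These points may lie anywhere, including in $Q$. The vector $r=y_{1:s}-P_hg_h$ is independent of $g_h$ and has covariance $G_{h+1}$. Define
$$c=G_{h+1}^{-1}\big(\tilde\kappa_{>h}(x_i,x)\big)_{i\le s},\qquad e=\tilde f_{>h}(x)-c^\top r,\qquad q=\mathbf p_h(x)-P_h^\top c.$$
Then
$$\tilde f(x)=q^\top g_h+c^\top y_{1:s}+e.\tag{8}$$
By Lemma 3, $c$ and $q$ are $h$-local columns indexed by $x$. In particular, $q$ is negligible outside the nodes $S$ of $Q[R]$. Its norm has a moderate bound independent of $\chi$, so we can choose $c_1$ to ensure $\chi|q|^2\le\zeta$.

The residual $e$ is uncorrelated with $g_h$ and $r$, hence with $y_{1:s}$. For $s<i\le t$,
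$$\operatorname{Cov}(e,y_i)=\tilde\kappa_{>h}(x,x_i)-\sum_{j\le s}c_j\,\tilde\kappa_{>h}(x_j,x_i).$$
This is negligible, by locality and because $|x-x_i|\ge R2^{-h}$.

Write $\Sigma^{(u)}$ for $\Sigma_h[S,S]$ at time $u$. For $u\in\{s,t\}$, equation (8) now gives
$$\tilde\sigma_u^2(x)=q_S^\top\Sigma^{(u)}q_S+\operatorname{Var}(e)+\text{negligible}.\tag{9}$$
Let $N_u=\chi I+\Sigma^{(u)}$ and $\phi=\varphi_s(Q)-\varphi_t(Q)$. The eigenvalues of $N_s^{-1/2}N_tN_s^{-1/2}$ lie in $(0,1]$ and have product $e^{-\phi}$. Each is therefore at least $e^{-\phi}$, and so
$$\Sigma^{(s)}-\Sigma^{(t)}=N_s-N_t\preceq\min(1,\phi)\,N_s.$$
By (9), $q_S^\top N_sq_S\le\tilde\sigma_s^2(x)+\zeta+\text{negligible}$. Subtracting the two cases of (9) finishes the proof. ∎

**Lemma 7 (Optimization on a slice).** *In time $\Lambda^{O(D)}$ we can decide whether a slice is empty. If it is not, we can find a number $m'$ and a point $x'\in\mathcal X_\delta$ with the following properties. The maximum of $u_Q$ on the slice lies in $[m',m'+\varepsilon/4]$. The cube $x'+[0,\delta]^D$ contains a point $x''$ of the slice with $u_Q(x'')\ge m'$.*

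*Proof.* Feasibility of $m$ polynomial inequalities of degree at most $d\ge2$ in $n$ real variables, with $B$-bit integer coefficients, is decidable in $B^{O(1)}(md)^{O(n)}$ bit operations (Renegar, 1992, Theorem 1.1). Here $n=D$, $m=O(D)$ and $d\le2Dp$.

Since $|u_Q|\le Y+1$, bisection on the constraint $u_Q\ge m'$ finds $m'$ with $O(\Lambda)$ tests. Next, starting from $[0,1]^D$, bisect the coordinates and keep a closed half in which the system remains feasible, until the side is $\delta$. The lower corner of the resulting cube lies in $\mathcal X$, because it is coordinatewise between $0$ and $x''$. ∎

### A.2 Main Results

#### A.2.1 Tracking

Say that a pair $(m,d)$ *describes* $x$ at time $t$ if, for some $s\le t$,
$$\rho_{s,t}(x)\le\theta\sigma_t(x)+\varepsilon,\qquad|m-\mu_s(x)|\le\varepsilon,\qquad\sigma_s(x)\le d\le(1+\theta)\sigma_s(x)+\varepsilon.$$
Since $\sigma_t\le\sigma_s\le\sigma_t+\rho_{s,t}$, this implies
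$$\sigma_t(x)\le d\le(1+\theta)^2\sigma_t(x)+3\varepsilon.\tag{10}$$

**Theorem 3.** *Under Assumptions 1 and 2, MuSAT$(\theta,\varepsilon)$ processes the first $t\ge1$ observations in time $t\theta^{-3}\Lambda^{O(D)}$. At every time:*

*(i) for each output triple $(x',m',d)$, the pair $(m',d)$ describes $x'$;*

*(ii) for each $x\in\mathcal X$, there are an output triple $(x',m',d)$ and a number $m\le m'$ such that $(m,d)$ describes $x$.*

*Proof.* **The tree.** The window of a child is contained in that of its parent. Thus every tree cell whose window contains $x_t$ is reached and refreshed at time $t$. By induction, the window of a leaf of level less than $H$ contains no data, so Lemma 5 applies whenever it is used. Each computed entropy has negligible error, which is at most $\Delta/4$.

**Time.** A point lies in at most $(H+1)(2R+1)^D$ windows. Hence the number of tree cells, and the number of refreshes caused by creation or by a nearby point, are both at most $t\Lambda^{O(D)}$.

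Any other refresh of $Q$ requires $\varphi(Q)$ to have fallen by at least $\Delta/2$ since its previous refresh. By Lemma 6, this happens at most $\Lambda^{O(D)}/\Delta$ times per cell. There are therefore at most $t\theta^{-2}\Lambda^{O(D)}$ refreshes. Each directly causes at most $2^D$ visits and $O(\Lambda/\theta)$ slice computations and heap operations. Lemmas 4, 5 and 7 give the time bound.

**Old leaves remain accurate.** Fix $t$ and a path $Q_0,\dots,Q_n$ from the root to a leaf. Let $s_j\le t$ be the time of the last refresh of $Q_j$, and put $s_{-1}=t$. The last visit to $Q_j$ occurred at time $s_{j-1}$, so $s_j\le s_{j-1}$.

If $s_j<s_{j-1}$, then no point arrived in $Q_j[R]$ during $(s_j,s_{j-1}]$, and the visit at time $s_{j-1}$ did not cause a refresh. Hence $\varphi_{s_j}(Q_j)-\varphi_{s_{j-1}}(Q_j)\le2\Delta$. Put $s=s_n$. For $x\in Q_n$, Lemma 6 applied to $Q_j$ gives
$$\tilde\sigma_{s_j}^2(x)-\tilde\sigma_{s_{j-1}}^2(x)\le2\Delta\,\tilde\sigma_s^2(x)+2\zeta.$$
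This is also true when $s_j=s_{j-1}$. Sum over the at most $H+1$ values of $j$ and use (4). For large $c_0$, we obtain $\rho_{s,t}^2\le\theta^2\sigma_s^2/4+\varepsilon_1$ on $Q_n$. Substituting $\sigma_s^2=\sigma_t^2+\rho_{s,t}^2$ and using continuity gives
$$\rho_{s,t}\le\theta\sigma_t+\varepsilon/16\qquad\text{on }\overline{Q_n}.\tag{11}$$

**The triples.** Consider slice $k$ of this leaf and its triple $(x',m',d_k)$, computed at time $s$. Let $x$ be either a point of the slice or $x'$.

By (11) and Lemma 1(a), $\rho_{s,t}(x)\le\theta\sigma_t(x)+\varepsilon$. By Lemmas 5, 7 and 1(a),
$$\tau_k-\varepsilon/4\le\sigma_s(x)\le\tau_{k+1}+\varepsilon/4=d_k.$$
Since $\tau_{k+1}-\tau_k\le\max(\varepsilon/4,\theta\tau_k)$, this gives $d_k\le(1+\theta)\sigma_s(x)+\varepsilon$.

The same lemmas give $|m'-\mu_s(x')|\le\varepsilon/4+\varepsilon_1+\varepsilon/16\le\varepsilon$, which proves (i). For $x$ in the slice, take $m=\mu_s(x)-\varepsilon\le m'$. The top of heap $k$ has the same $d_k$ and a key at least $m'$. Since the slices of the leaves cover $\mathcal X$, (ii) follows. ∎

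*Proof of Theorem 1.* By Lemma 1(b), we may assume $b\le Y$. Run MuSAT with $\theta_0=\theta/(3b)$ and $\varepsilon_0=\varepsilon/(10b)$. This changes $\Lambda$ by at most a constant factor. Let $L_t$ consist of the output points, and evaluate the posterior there by Lemma 4. The size and time bounds follow from Theorem 3.

Given $x$, take the triple $(x',m',d)$ and the number $m$ from Theorem 3(ii). Applying (10) to both $x$ and $x'$ gives
$$|\sigma_t(x')-\sigma_t(x)|\le3\theta_0\sigma_t(x)+3\varepsilon_0.$$
This proves the claim about standard deviations, and shows that $\sigma_t(x')\le2\sigma_t(x)+3\varepsilon_0$.

By Assumption 3,
$$|m-\mu_t(x)|\le b\theta_0\sigma_t(x)+2b\varepsilon_0+\varepsilon/4,$$
and the same holds for $m'$ and $x'$. Since $m\le m'$,
$$\mu_t(x)-\mu_t(x')\le3b\theta_0\sigma_t(x)+5b\varepsilon_0+\varepsilon/2=\theta\sigma_t(x)+\varepsilon.\qquad∎$$

*Proof of Corollary 1.* Let $(x_{t+1},\hat m,\hat d)$ be the selected triple. For $x\in\mathcal X_\delta$, take $(m,d)$ from Theorem 3(ii). The confidence bound at the corresponding time $s$ gives
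$$f(x)\le m+\beta_td+\varepsilon\le\hat m+\beta_t\hat d+\varepsilon.$$
Likewise, Theorem 3(i) gives $\hat m\le f(x_{t+1})+\beta_t\hat d+\varepsilon$. Combine these and bound $\hat d$ by (10). ∎

#### A.2.2 High-Accuracy Maximization

*Proof of Theorem 2(a).* Build the filter and the tree for the $t$ observations, and apply Lemma 5 to all $t\Lambda^{O(D)}$ leaves. On each leaf, $u_Q+\beta\sqrt{w_Q+\varepsilon_1}$ is within $(1+\beta)\varepsilon/16$ of $\mu_t+\beta\sigma_t$. Introduce a variable $z\ge0$ with $z^2=w_Q+\varepsilon_1$, and maximize $u_Q+\beta z$ over $\overline Q\cap\mathcal X$ to accuracy $(1+\beta)\varepsilon/4$, as in Lemma 7. Return the grid point of the best leaf. By Lemma 1(a), rounding to the grid loses at most $(1+\beta)\varepsilon/16$. ∎

*Proof of Theorem 2(b).* The notation in this proof is independent of Section A.1.

We use the following theorem of Chen (2020). Under SETH, computing $\max_{i,j}\langle\mathbf a_i,\mathbf b_j\rangle$ for two lists of $n$ integer vectors, with $O(\log n)$-bit entries and in a suitable dimension $d=2^{O(\log^*n)}$, requires time $n^{2-o(1)}$.

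Replace each vector $\mathbf v$ by $(M_0\mathbf 1+\mathbf v,M_0\mathbf 1-\mathbf v)$, where $M_0$ bounds the absolute values of the entries. This doubles all inner products and adds a common constant. We may therefore assume that the entries lie in $\{0,\dots,M\}$, with $M=n^{O(1)}$. Set
$$q=\frac1{3n},\qquad B=3M^2dn^2,\qquad r=\frac1{B^2n^5},\qquad\psi(u)=\frac{e^{-u}}{2u},\qquad\iota=n^{-C},\qquad\varepsilon=\iota^3,$$
where the constant $C$ is chosen last and $n$ is large. The symbol $P$ denotes factors $n^{O(1)}$ that do not depend on $C$.

**The observations.** Take $\mathcal X=[0,1]\times[0,\iota]^d$. Write its points as $(u,\iota v)$, and call $u$ the *site* and $v\in[0,1]^d$ the *offset*.

First observe the value $0$ at the origin. For $i\le n$, let $c_i=(3i-1)q$. Observe the value $0$ at both sites $c_i\pm q$, with the common offset
$$\bar v_i=\frac{\mathbf a_i}{6M\Psi_i},\qquad\text{where }\ \Psi_i=\frac{\psi(c_i-q)+\psi(c_i+q)}{2\cosh q}\ge\frac16.$$

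A *tent* of amplitude $\alpha$ and offset $v^\circ$ consists of three observations at sites $z-r,z,z+r$. Their values are $0,\alpha\tanh r,0$, and their offsets are $0,v^\circ,0$. Successive tents occupy the next three unused sites among $r,2r,3r,\dots$.

For each $j=1,\dots,n$, do the following:

1. Insert a tent of amplitude $-4B$ and offset $\mathbf b_j/(2M)$, and a tent of amplitude $B$ and offset $\mathbf b_j/M$.
2. Read the reported $\varepsilon$-maximizer of $U=\mu+\sigma$.
3. Insert two tents with the same offsets and the opposite amplitudes.

There are $T=14n+1$ observations, and all tents lie in $[0,12nr]\subset[0,q/2]$. We show that, in step 2, the $c_i$ nearest to the reported site has an index maximizing $\langle\mathbf a_i,\mathbf b_j\rangle$.

**Zeroth order.** At $\iota=0$ the model is the Ornstein–Uhlenbeck process on $[0,1]$. Denote its Gram matrix and posterior by $K^0,\mu^0,\sigma^0$. By the Markov property, $(K^0)^{-1}$ is tridiagonal when the sites are sorted, with entries $O(1/r)$. The prediction weights $w(u)$ are supported on the two sites adjacent to $u$. At the midpoint of a gap of length $2g$, both weights are $1/(2\cosh g)$, and the variance takes its largest value in that gap, $\tanh g$.

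The function
$$\alpha\Big(e^{-|u-z|}-\frac{e^{-|u-z+r|}+e^{-|u-z-r|}}{2\cosh r}\Big)\tag{12}$$
equals $\alpha\tanh r$ at $z$ and vanishes for $|u-z|\ge r$. Thus $\mu^0$ is the sum of (12) over the tents, and (12) displays the coefficients $\mathbf c=(K^0)^{-1}y$. In particular, $y^\top\mathbf c\le34nB^2r=o(1)$ and $|\mu^0|\le4Br=o(\sqrt q)$.

For $|u-c_i|\le q$ we have $\mu^0(u)=0$ and
$$\sigma^0(u)^2=\tanh q-\frac{2\sinh^2(u-c_i)}{\sinh2q}.$$
All other gaps have length at most $q$. Put $U^0=\mu^0+\sigma^0$ and $U^*=\sqrt{\tanh q}$. Then $U^0(c_i)=U^*$ and, for an absolute constant $c'>0$,
$$U^0(u)\le U^*-c'\min_i|u-c_i|^2\qquad\text{for all }u\in[0,1].\tag{13}$$

Passing from $\iota=0$ to $\iota>0$ changes kernel values by at most $\iota\sqrt d$. For large $C$, it follows that $\|K^{-1}\|=O(1/r)$, that $y^\top K^{-1}y\le1/2$, and that $|U-U^0|\le P\sqrt\iota$ on $\mathcal X$. The first two bounds also hold for the complete data set, and hence for every prefix. So the instance has the required form, with the final interpolant as its objective function. By (13), every $2\varepsilon$-maximizer has $|u-c_i|\le P\iota^{1/4}$ for some $i$.

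**The term of order $\iota^2$.** For sites at least $r$ apart,
$$\kappa\big((u,\iota v),(u',\iota v')\big)=e^{-|u-u'|}-\iota^2\psi(|u-u'|)\,|v-v'|^2+O(P\iota^4).$$
Let $(u_k,v_k)$ be the sites and offsets of the data. For $u\ge q$, define
$$F(u,v)=-\sum_{k\text{ in a tent}}\mathbf c_k\,\psi(u-u_k)\,|v-v_k|^2.$$
Expanding $K^{-1}$ to first order in $\iota^2$ gives, for $|u-c_i|\le q/2$,
$$\mu(u,\iota v)=\iota^2\Big(F(u,v)-\sum_kw_k(u)F(u_k,v_k)\Big)+O(P\iota^4),\tag{14}$$
$$\sigma^2(u,\iota v)=\sigma^0(u)^2+2\iota^2\sum_kw_k(u)\,\psi(|u-u_k|)\,|v-v_k|^2+O(P\iota^4).\tag{15}$$
The sums run over the two sites $c_i\pm q$. In (15), the term quadratic in $w$ vanishes because these two observations have the same offset. Equation (15) shows that $\sigma=\sigma^0+O(\iota^2dn^{3/2})$.

Since $|\psi'|=O(n^2)$ on $[q/2,1]$, a tent contributes
$$\alpha\,\psi(u)\big(2\langle v,v^\circ\rangle-|v^\circ|^2\big)+O(|\alpha|dn^3r)$$
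to $F$. The main terms of earlier queries cancel in pairs. For the two current tents, the terms in $|v^\circ|^2$ cancel. The errors total $O(Bdn^4r)=o(1)$. Hence
$$F(u,v)=-\frac{2B}M\,\psi(u)\langle v,\mathbf b_j\rangle+o(1).$$

The coefficient of $\iota^2$ in (14) is $P$-Lipschitz in $u$. When $|u-c_i|\le P\iota^{1/4}$, we may therefore replace $u$ by $c_i$ in it, with error $o(1)$. By the choice of $\bar v_i$,
$$\frac{2B}M\Psi_i\langle\bar v_i,\mathbf b_j\rangle=dn^2\langle\mathbf a_i,\mathbf b_j\rangle.$$
Uniformly in these neighbourhoods, we obtain
$$U(u,\iota v)=U^0(u)+\iota^2dn^2\big(\langle\mathbf a_i,\mathbf b_j\rangle+o(1)\big)-\iota^2\frac{2B}M\psi(c_i)\langle v,\mathbf b_j\rangle.$$

**Conclusion.** We have $U^0\le U^*$ and $\langle v,\mathbf b_j\rangle\ge0$, with equality in both at $(c_i,0)$. The maximum of $U$ near $c_i$ is thus
$$U^*+\iota^2dn^2\big(\langle\mathbf a_i,\mathbf b_j\rangle+o(1)\big).$$
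The inner products are integers and $\varepsilon=\iota^3$. So every $2\varepsilon$-maximizer lies near a $c_i$ for which $\langle\mathbf a_i,\mathbf b_j\rangle$ is largest.

Rounding all inputs to accuracy $\iota^{10}$, within $\mathcal X$, changes $U$ by at most $P\iota^5<\varepsilon/2$ and keeps the RKHS norm below one. The instance can therefore be written with $O(\log n)$-bit numbers in time $n^{1+o(1)}$.

The $n$ reported points give $n$ candidate pairs, one of which attains the maximum inner product. Here $D=d+1$ and $\Lambda=O(\log n)$, so $\Lambda^{O(D)}=n^{o(1)}$. A total time of $T^{2-c}\Lambda^{O(D)}$ would contradict Chen's theorem. ∎
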